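# Classical States of Quantum Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum discrete event systems (QDES) are modelled by *one-way quantum finite automata together with classical states* (1QFAC), because a measure-once automaton alone recognizes no nontrivial prefix-closed language with a strict cut-point. Some of the memory of a QDES must therefore stay classical. We ask how much, when the quantum register may have any finite dimension. First, if a deterministic system can always return to its initial state, then every 1QFAC recognizing its language with a strict cut-point has at least as many classical states as the minimal deterministic automaton. Next, for every regular language, we characterize the automata that can serve as the classical part, both for strict cut-points and for bounded error. In particular, the regular languages recognized by measure-once quantum automata with a strict cut-point form exactly the polynomial closure of the group languages. The same method computes the least number of classical states of a 1QFAC supervisor for regular plant and specification languages. Finally, for a language given by a deterministic automaton, a proposed classical part can be tested in polynomial time, but deciding whether $k$ classical states suffice is NP-complete, even for prefix-closed languages over four events.

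## 1 Introduction

A discrete event system (DES) is described by the event strings that it can perform. These form a prefix-closed language, and supervisory control restricts this language by disabling events [1, 2]. The automata that arise are often very large. To reduce their size, Qiu [3] introduced quantum DES (QDES), proved supervisory control theorems for them, and gave examples with far fewer states than the corresponding classical models.

The simplest quantum model is the *measure-once one-way quantum finite automaton* (MO-1QFA) [4]. Qiu observed that it recognizes no nontrivial prefix-closed language with a cut-point. QDES are therefore built on 1QFAC [5], in which a deterministic automaton, the *classical part*, selects the unitary operators applied to a quantum register. Thus one classical state is too few, while the states of the minimal deterministic finite automaton (DFA) are enough. This paper asks where the truth lies: *which part of a given DES has to remain classical?*

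The closest earlier work concerns bounded error. Qiu, Li, Mateus and Sernadas [5] asked when a 1QFAC can have fewer classical states than the minimal DFA. Xiao and Qiu [6] gave a lower bound that is exact for finite languages. With one classical state, bounded error yields exactly the group languages [7].

The control theorems of [3], however, also use cut-points that are not isolated. For such cut-points, Bertoni and Carpentieri [8] showed that MO-1QFA recognize some nonregular languages but no nonempty finite language. Yakaryılmaz and Say [9] characterized cut-point $0$ for automata with intermediate measurements, and Chen and Wu [10] determined the order of the cost of simulating hybrid automata by probabilistic ones. We know of no earlier characterization of the regular languages that a prescribed classical part can recognize with a cut-point, even when that part has one state.

Our answer has three parts.

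1. If a deterministic DES can always return to its initial state, as a buffer or a repairable machine can, then no classical state is saved. The savings in [3] come from events after which there is no return, and this is unavoidable.
2. For regular languages, the recurrence of unitary operators is the *only* obstruction. A classical part suffices exactly when the language is closed under pumping the loops of that part. Cut-point $0$ and Gaussian rational amplitudes are then enough.
3. Minimizing the classical part is NP-hard, although minimizing a DFA takes polynomial time.

Our lower bounds use the recurrence argument of [3, 4, 6, 7, 8]. The converse combines a new unitary construction with the theorems of Ash [11] and Higman [13]. Its algebraic side follows the theory of the polynomial closure of the group languages [12, 14, 15].

Section 2 fixes notation and states the known results that we use. Section 3 treats systems that can return to their initial state. Section 4 characterizes the classical parts of plants and supervisors. Section 5 deals with algorithms and hardness, and Section 6 lists some remaining problems.

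## 2 One-way Quantum Finite Automata and Their Classical Parts

In this section we recall 1QFAC, define the two quantities to be studied, and state three known facts.

### 2.1 Some notation on automata

A *semiautomaton* $\mathcal A=(S,\Sigma,\delta,s_0)$ is a complete DFA without accepting states. All states are assumed reachable, and we put $\mu(w)=\delta(s_0,w)$. We write $s\sim t$ if each of $s,t$ is reachable from the other, and call the classes of $\sim$ *components*. A string $x$ is a *loop at $s$* if $\delta(s,x)=s$. The empty string is $\epsilon$.

Regular languages are given by a second complete automaton $\mathcal D$, with state set $Q$, initial state $q_0$, and transitions written $q\mapsto qx$. We write $x\equiv y$ if $qx=qy$ for all $q\in Q$. This is a congruence of finite index. With $\omega=|Q|!$, we have $x^\omega x^\omega\equiv x^\omega$ for all $x$. The number of states of the minimal complete DFA of $L$ is denoted by $n(L)$.

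We write $x\sqsubseteq y$ if $x$ is a subsequence of $y$, not necessarily contiguous.

### 2.2 Definitions of 1QFAC

A 1QFAC $\mathcal M$ consists of:

- a semiautomaton $\mathcal A=(S,\Sigma,\delta,s_0)$, its *classical part*;
- a unit vector $|\psi_0\rangle\in\mathbb C^d$;
- a unitary operator $U_{s,\sigma}$ for each $s\in S$ and $\sigma\in\Sigma$;
- an orthogonal projector $P_s$ for each $s\in S$.

Put $U_{s,\epsilon}=I$ and $U_{s,x\sigma}=U_{\delta(s,x),\sigma}U_{s,x}$. The accepting probability is
$$L_{\mathcal M}(w)=\|P_{\mu(w)}U_{s_0,w}|\psi_0\rangle\|^2 .$$
An MO-1QFA is a 1QFAC with one classical state.

As in [3], cut-points are strict. The language recognized *with cut-point* $\lambda\in[0,1)$ is $L^\lambda_{\mathcal M}=\{w:L_{\mathcal M}(w)>\lambda\}$. It is recognized *with bounded error* if moreover $\lambda>0$ and $|L_{\mathcal M}(w)-\lambda|$ is bounded away from $0$.

**Definition 1.** For a regular language $L$, let $c(L)$ be the least number of classical states of a 1QFAC recognizing $L$ with some cut-point. Let $c_b(L)$ be the corresponding number for bounded error. In both cases the dimension $d$ is unrestricted.

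A DFA is a 1QFAC with $d=1$, so $c(L)\le c_b(L)\le n(L)$.

Suppose that $w'$ arises from $w$ by inserting $r$ loops, each at the classical state reached at its place of insertion, and each having an operator within $\varepsilon$ of $I$ in operator norm. Then $\mu(w')=\mu(w)$ and $\|U_{s_0,w'}-U_{s_0,w}\|\le r\varepsilon$. Hence
$$|L_{\mathcal M}(w')-L_{\mathcal M}(w)|\le 2r\varepsilon. \tag{1}$$

### 2.3 Three known facts

**Fact 1** [7]. For every unitary matrix $U$ and every $\varepsilon>0$, there is $r\ge1$ with $\|U^r-I\|<\varepsilon$.

**Fact 2** (Higman [13]). Every set of strings over a finite alphabet has finitely many $\sqsubseteq$-minimal elements.

**Fact 3** (Ash's type II theorem [11]; see also [12]). Let $T$ be a finite monoid. Let $T_0$ be a submonoid such that $aT_0b\subseteq T_0$ whenever $a,b\in T$ satisfy $aba=a$ or $bab=b$. Then for every finite alphabet $E$ and every homomorphism $\varphi:E^*\to T$, there are a finite group $G$ and a homomorphism $\eta:E^*\to G$ such that $\eta(f)=1$ implies $\varphi(f)\in T_0$.

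The usual statement is that each element outside the least such submonoid is unrelated to $1$ under some relational morphism into a finite group. To obtain the form above, take the product of these finitely many relational morphisms, and let $\eta(e)$ be any element related to $\varphi(e)$, for each letter $e$.

## 3 Recurrent Quantum Discrete Event Systems

In this section we show that the states to which a DES can always return must all be stored classically. We begin with the usual pumping argument, applied to a loop of the classical part.

**Lemma 1.** Let $L=L^\lambda_{\mathcal M}$ for a 1QFAC $\mathcal M$.

1. If $uv\in L$ and $x$ is a loop at $\mu(u)$, then $ux^rv\in L$ for some $r\ge1$.
2. If $L$ is prefix-closed, $u\in L$ and $\mu(uy)\sim\mu(u)$, then $uy\in L$.

**Proof.** Part 1 follows from Fact 1 and (1). For part 2, choose $z$ so that $yz$ is a loop at $\mu(u)$. By part 1, some $u(yz)^r$ with $r\geq1$ lies in $L$, and $uy$ is a prefix of it. ∎

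With one classical state, part 2 is the observation of [3] quoted in the introduction.

**Definition 2.** Let $L$ be nonempty and prefix-closed. Its *residuals* are the languages $u^{-1}L=\{w:uw\in L\}$ with $u\in L$. A residual $R$ is *recurrent* if for each $y\in R$ there is $z$ with $(yz)^{-1}R=R$. We call $L$ recurrent if the residual $L=\epsilon^{-1}L$ is recurrent.

If a deterministic DES can reach its initial state from every reachable state, then the language that it generates is recurrent.

**Theorem 1.** Let $\mathcal M$ be a 1QFAC such that $L=L^\lambda_{\mathcal M}$ is nonempty and prefix-closed. For every recurrent residual $R$ of $L$, there is a classical state $s$ with
$$R=\{w:\delta(s,w)\sim s\}. \tag{2}$$
Thus $\mathcal M$ has at least as many classical states as $L$ has recurrent residuals. If $L$ is recurrent, then $L$ is regular and $c(L)=c_b(L)=n(L)$.

**Proof.** Let $R=u^{-1}L$. Choose $y\in R$ so that the number of classical states reachable from $\mu(uy)$ is least. If $yy'\in R$, the states reachable from $\mu(uyy')$ are among those reachable from $\mu(uy)$, so the two sets coincide. Therefore
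$$yy'\in R\ \Longrightarrow\ \mu(uyy')\sim\mu(uy). \tag{3}$$

Choose $z$ with $(yz)^{-1}R=R$. Since $\epsilon\in R$, the string $u'=uyz$ lies in $L$, and its residual is $R$. Put $s=\mu(u')$. If $w\in R$, then (3), applied to $y'=z$ and to $y'=zw$, gives $\delta(s,w)\sim s$. Conversely, if $\delta(s,w)\sim s$, then $u'w\in L$ by Lemma 1, so $w\in R$. This proves (2).

If $L$ is recurrent, take $R=L$. By (2), the classical part becomes a DFA for $L$ when $s$ is made initial and the component of $s$ is made accepting. So $L$ is regular and $|S|\ge n(L)$. This applies to every 1QFAC recognizing $L$ with a cut-point. ∎

**Example 1.** Let $\mathtt a$ denote an arrival and $\mathtt d$ a departure. Let $h(w)$ be the number of arrivals in $w$ minus the number of departures. A buffer of capacity $m\geq1$ generates
$$B_m=\{w:0\le h(u)\le m\text{ for every prefix }u\text{ of }w\}.$$
This language is recurrent, so $c(B_m)=n(B_m)=m+2$. The language of an unbounded queue is recurrent and not regular, so no 1QFAC recognizes it with a cut-point.

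**Remark 1.** The controllability test of [3] assumes that the prefix-closure of the specification equals $L_{\mathcal H}$ for a 1QFAC $\mathcal H$. Every $L^\lambda_{\mathcal H}$ is then prefix-closed, so Theorem 1 applies to these specification automata as well as to plants.

## 4 Classical Parts of Plants and Supervisors

In this section we decide which classical parts are sufficient. We first construct an MO-1QFA that detects a subsequence. From it we derive a theorem on separating two regular languages, which we then apply to plants and to supervisors.

### 4.1 An MO-1QFA that detects a subsequence

Brodsky and Pippenger [7] detect a subsequence by passing amplitude along a chain of states, using intermediate measurements. Without measurements, amplitude also flows backwards and may cancel. We prevent cancellation by making one computation path dominant for a non-archimedean valuation.

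**Lemma 2.** Let $\Gamma$ be a finite alphabet and let $e_1\cdots e_m\in\Gamma^*$. There are unitary matrices $V_e$ ($e\in\Gamma$) over $\mathbb Q(i)$, acting on the span of $|0\rangle,\dots,|m\rangle$, such that for every $f_1\cdots f_\ell\in\Gamma^*$,
$$\langle m|V_{f_\ell}\cdots V_{f_1}|0\rangle\ne0\iff e_1\cdots e_m\sqsubseteq f_1\cdots f_\ell .$$

**Proof.** For $1\le j\le m$, let $O_j$ rotate the plane of $|j-1\rangle,|j\rangle$ with cosine $3/5$ and sine $4/5$, and fix the other basis vectors. Let $R_e$ be the product of those $O_j$ with $e_j=e$, the larger indices acting first. Define
$$\gamma(j,e)=\begin{cases}j+1,& j<m\text{ and }e_{j+1}=e,\\ j,&\text{otherwise.}\end{cases}$$
This function is nondecreasing in $j$. We claim that
$$\langle\gamma(j,e)|R_e|j\rangle\neq0,\qquad \langle j'|R_e|j\rangle=0\quad\text{for }j'>\gamma(j,e). \tag{4}$$
Indeed, the factors with index above $j+1$ fix $|j\rangle$. If $O_{j+1}$ is a factor, it creates a nonzero coefficient at $|j+1\rangle$, and the later factors act only on $|0\rangle,\dots,|j\rangle$. If it is not a factor, the vector stays in the span of $|0\rangle,\dots,|j\rangle$, and its final coefficient at $|j\rangle$ is $3/5$ or $1$.

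Let $\nu$ be the valuation of $\mathbb Q(i)$ at the Gaussian prime $2-i$. The number $\zeta=(2+i)/(2-i)$ satisfies $|\zeta|=1$ and $\nu(\zeta)=-1$. Choose an integer $C$ with $|\nu(a)|\le C$ for all nonzero entries $a$ of all $R_e$. Put $\kappa=4C+1$ and
$$V_e=\operatorname{diag}(1,\zeta^{\kappa},\zeta^{2\kappa},\dots,\zeta^{m\kappa})\,R_e .$$
The amplitude in the statement is the sum, over sequences $j_0,\dots,j_\ell$ with $j_0=0$ and $j_\ell=m$, of the terms
$$\prod_{t=1}^{\ell}\zeta^{\kappa j_t}\langle j_t|R_{f_t}|j_{t-1}\rangle .$$

Define $g_0=0$ and $g_t=\gamma(g_{t-1},f_t)$. This sequence matches the pattern greedily, so $g_\ell=m$ exactly when $e_1\cdots e_m\sqsubseteq f_1\cdots f_\ell$. By (4) and the monotonicity of $\gamma$, every nonzero term has $j_t\le g_t$ for all $t$. If $g_\ell<m$, the amplitude is therefore $0$.

Suppose $g_\ell=m$. By (4), the term of the greedy sequence is nonzero. Compare it with another nonzero term, whose sequence differs from the greedy one at $r\ge1$ positions. The smaller powers of $\zeta$ raise the valuation by at least $\kappa r$. At most $2r$ matrix entries change, and each change lowers the valuation by at most $2C$. Since $\kappa r>4Cr$, the greedy term is the unique term of least valuation. Hence the sum is nonzero. ∎

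### 4.2 Separation of regular languages

Fix a semiautomaton $\mathcal A$ and regular languages $Y,Z$. Choose $\mathcal D$ so that it accepts each of $Y$ and $Z$ with a suitable set of accepting states.

**Definition 3.** The sets $\mathcal N_s$ ($s\in S$) of *null loops at $s$* are the least sets satisfying the following rules.

- **(N1)** $\epsilon\in\mathcal N_s$, and $\mathcal N_s$ is closed under concatenation.
- **(N2)** Suppose that $\delta(s,y)=t$, $\delta(t,z)=s$, and that $yzy\equiv y$ or $zyz\equiv z$. Then $y\mathcal N_tz\subseteq\mathcal N_s$.
- **(N3)** If $x\in\mathcal N_s$ and $x'\equiv x$ is a loop at $s$, then $x'\in\mathcal N_s$.

For $w=\sigma_1\cdots\sigma_m$, we write $w\preceq w'$ if $w'=x_0\sigma_1x_1\cdots\sigma_mx_m$ with $x_j\in\mathcal N_{\mu(\sigma_1\cdots\sigma_j)}$ for $0\le j\le m$.

The next lemma says that no quantum register can robustly notice a null loop. It is the unitary analogue of the easy half of the type II theorem.

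**Lemma 3.** Let $\mathcal M$ have classical part $\mathcal A$. For every $x\in\mathcal N_s$ and $\varepsilon>0$, there is a loop $x'\equiv x$ at $s$ with $\|U_{s,x'}-I\|<\varepsilon$.

**Proof.** We use induction on the rules. The cases (N1) and (N3) are immediate. For (N2), let $x\in\mathcal N_t$, and choose a loop $x'\equiv x$ at $t$ whose operator is within $\varepsilon/2$ of $I$. Put $V=U_{s,yz}$. By Fact 1, choose $r\geq1$ with $\|V^r-I\|<\varepsilon/2$.

If $yzy\equiv y$, take the loop $(yz)^{r-1}yx'z$. If $zyz\equiv z$, take $yx'z(yz)^{r-1}$. In either case the loop is congruent to $yxz$, and its operator is within $\varepsilon/2$ of $V^r$. ∎

On the other hand, a single finite group notices all the other loops.

**Lemma 4.** There are a finite group $G$ and a labelling $\eta:S\times\Sigma\to G$ of the transitions of $\mathcal A$ with the following property. If the product of the labels along a loop $x$ at $s$ is $1$, then $x\in\mathcal N_s$.

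**Proof.** Let $[s,x]$ be the triple consisting of $s$, the $\equiv$-class of $x$, and $\delta(s,x)$. Let $T$ be the finite monoid formed by these triples, a new identity $1$ and a zero $0$, with
$$[s,x][t,y]=\begin{cases}[s,xy],&t=\delta(s,x),\\0,&\text{otherwise.}\end{cases}$$
By (N1), the set $T_0=\{0,1\}\cup\{[s,x]:s\in S,\ x\in\mathcal N_s\}$ is a submonoid. It contains every idempotent of $T$: if $z$ is a loop at $s$ with $zz\equiv z$, then (N2) with $y=\epsilon$ gives $z\in\mathcal N_s$.

Let $aba=a$ or $bab=b$, and let $p\in T_0$. We show that $apb\in T_0$, and may assume $apb\ne0$. If one of $a,b$ is $1$, the other is idempotent, so all three factors lie in $T_0$. Otherwise $a=[s,y]$ and $b=[t,z]$. Since $aba$ or $bab$ is nonzero, we have $\delta(s,y)=t$ and $\delta(t,z)=s$, and the hypothesis of (N2) holds. Moreover, $apb=[s,yxz]$ for some $x\in\mathcal N_t$. So $apb\in T_0$.

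Apply Fact 3 with $E=S\times\Sigma$ and $\varphi(s,\sigma)=[s,\sigma]$. A nonempty loop $x$ at $s$ with label product $1$ then has $[s,x]\in T_0$. By (N3), it is null. ∎

**Theorem 2.** Let $Y,Z$ be regular languages and let $\mathcal A$ be a semiautomaton. The following are equivalent.

- (a) Some 1QFAC $\mathcal M$ with classical part $\mathcal A$ and some cut-point $\lambda$ satisfy $Y\subseteq L^\lambda_{\mathcal M}$ and $Z\cap L^\lambda_{\mathcal M}=\emptyset$.
- (b) Statement (a) holds with $\lambda=0$, with all amplitudes in $\mathbb Q(i)$, and with $L^0_{\mathcal M}$ regular.
- (c) There are no $w\in Y$ and $w'\in Z$ with $w\preceq w'$.

These conditions are decidable from $\mathcal A$ and DFA for $Y$ and $Z$.

**Proof.** Clearly (b) implies (a).

(a) ⇒ (c). Suppose $w\in Y$, $w'\in Z$ and $w\preceq w'$. By Lemma 3, replace each inserted null loop by a congruent loop whose operator is within $\varepsilon$ of $I$. The resulting string $w''$ is congruent to $w'$, so it lies in $Z$. For small $\varepsilon$, inequality (1) gives $L_{\mathcal M}(w'')>\lambda$, a contradiction.

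(c) ⇒ (b). If $Y$ is empty, take all projectors to be zero. Otherwise take $G$ and $\eta$ from Lemma 4. Consider the automaton on $S\times G$ with initial state $(s_0,1)$ and transitions
$$(s,g)\xrightarrow{\ \sigma\ }(\delta(s,\sigma),\,g\,\eta(s,\sigma)).$$
Let $\Gamma=S\times G\times\Sigma$ be its set of transitions. For $w\in\Sigma^*$, let $\pi(w)\in\Gamma^*$ be the path of $w$ from the initial state, and let $\beta(w)$ be the last state of this path. We claim that
$$\beta(w)=\beta(w')\ \text{ and }\ \pi(w)\sqsubseteq\pi(w')\quad\Longrightarrow\quad w\preceq w'. \tag{5}$$
To see this, mark an occurrence of $\pi(w)$ in $\pi(w')$. The two paths have the same first and last states, and each marked transition ends where the next one begins. So each unmarked gap is a closed path. A closed path at $(s,g)$ spells a loop at $s$ with label product $1$, which is null by Lemma 4.

Apply Fact 2 to the paths of the strings in $Y$, separately for each last state. We obtain $w_1,\dots,w_r\in Y$ such that the regular language
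$$R=\{w:\ \beta(w_j)=\beta(w)\text{ and }\pi(w_j)\sqsubseteq\pi(w)\text{ for some }j\}$$
contains $Y$. By (5) and (c), it is disjoint from $Z$.

It remains to recognize $R$. Lemma 2, applied to $\pi(w_j)$, gives matrices $V^{(j)}_e$ on a space $H_j$ with basis $|0\rangle_j,\dots,|m_j\rangle_j$, where $m_j=|w_j|$. Put $\alpha_j=\frac35(\frac45)^{j-1}$ for $j<r$ and $\alpha_r=(\frac45)^{r-1}$, so that $\sum_j\alpha_j^2=1$. Define $\mathcal M$ on $\mathbb C^G\otimes\bigoplus_jH_j$ as follows:

- the classical part is $\mathcal A$;
- $|\psi_0\rangle=|1\rangle\otimes\sum_j\alpha_j|0\rangle_j$;
- $U_{s,\sigma}(|g\rangle\otimes|\phi\rangle)=|g\,\eta(s,\sigma)\rangle\otimes\big(\bigoplus_jV^{(j)}_{(s,g,\sigma)}\big)|\phi\rangle$;
- $P_s$ projects onto the span of the vectors $|g\rangle\otimes|m_j\rangle_j$ with $\beta(w_j)=(s,g)$.

Each $U_{s,\sigma}$ is a block-diagonal unitary followed by a permutation, so it is unitary. Let $a_j(w)$ be the amplitude of Lemma 2 for the pattern $\pi(w_j)$ and the input $\pi(w)$. Then
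$$L_{\mathcal M}(w)=\sum_{j:\ \beta(w_j)=\beta(w)}\alpha_j^2\,|a_j(w)|^2 ,$$
which is positive exactly when $w\in R$.

Finally, we decide (c). The finitely many triples $[s,x]$ with $x\in\mathcal N_s$ are computed by closing under (N1) and (N2). Search the graph on $S\times Q\times Q$ from $(s_0,q_0,q_0)$, where a letter acts on all three coordinates and a null loop at the current classical state acts on the third only. Condition (c) fails exactly when some reachable $(s,p,q)$ has $p$ accepting for $Y$ and $q$ accepting for $Z$. ∎

### 4.3 QDES with cut-point languages

When $Z$ is the complement of $Y$, the criterion becomes a simple pumping condition. In this subsection and the next, $\mathcal D$ is the minimal DFA of $L$.

**Theorem 3.** A regular language $L$ is recognized with a cut-point by some 1QFAC with classical part $\mathcal A$ if and only if
$$uv\in L\ \Longrightarrow\ ux^\omega v\in L\qquad\text{for all }u,v\text{ and all loops }x\text{ at }\mu(u). \tag{6}$$
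In that case, cut-point $0$ and amplitudes in $\mathbb Q(i)$ suffice.

**Proof.** ⇒). Apply Lemma 1 to the loop $x^\omega$, and use $x^{\omega r}\equiv x^\omega$.

⇐). Call a loop $x$ at $s$ *harmless* if $uv\in L$ and $\mu(u)=s$ imply $uxv\in L$. We show that every null loop is harmless. Rules (N1) and (N3) clearly preserve this property. In (N2) we have $yzyz\equiv yz$, so $yz\equiv(yz)^\omega$. If $\mu(u)=s$ and $uv\in L$, then (6) gives $uyzv\in L$. Since $\mu(uy)=t$, it follows that $uyxzv\in L$ for every harmless loop $x$ at $t$.

Consequently, $w\in L$ and $w\preceq w'$ imply $w'\in L$. Apply Theorem 2 with $Y=L$ and $Z=\Sigma^*\setminus L$. ∎

A *group language* is a language accepted by a DFA in which every letter permutes the states. The *polynomial closure* of the group languages consists of the finite unions of products $L_0\sigma_1L_1\cdots\sigma_rL_r$, where the $L_j$ are group languages and the $\sigma_j$ are letters. Pin [14] proved that a regular language belongs to this class if and only if $uv\in L$ implies $ux^\omega v\in L$ for all $u,x,v$. With one classical state every string is a loop, so Theorem 3 has the following consequence.

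**Corollary 1.** For a regular language $L$, the following are equivalent:

- some MO-1QFA recognizes $L$ with a cut-point;
- some MO-1QFA with amplitudes in $\mathbb Q(i)$ recognizes $L$ with cut-point $0$;
- $L$ lies in the polynomial closure of the group languages.

**Remark 2.** Theorem 1 depends on the cut-point being strict. If $ux^\omega v\in B_m$, then $h(x)=0$ because $\omega>m$, and so $uv\in B_m$. Hence an MO-1QFA recognizes the complement of $B_m$ with cut-point $0$. After its two outcomes are exchanged, $B_m$ is exactly the set of strings accepted with probability $1$.

### 4.4 QDES with isolated cut-point languages

For $s\in S$, let $Q_s=\{q_0u:\mu(u)=s\}$. These are the states of $\mathcal D$ that can occur together with the classical state $s$.

**Theorem 4.** Let $L$ be regular and let $\mathcal A$ have $k$ states. The following are equivalent.

- (a) Some 1QFAC with classical part $\mathcal A$ recognizes $L$ with bounded error.
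- (b) Both $L$ and its complement satisfy (6).
- (c) Whenever $\delta(s,\sigma)\sim s$, the map $q\mapsto q\sigma$ is injective on $Q_s$.
- (d) Some 1QFAC with classical part $\mathcal A$, whose operators are permutation matrices of size at most $n(L)^k$, recognizes $L$ without error.

**Proof.** (a) ⇒ (b). Exchanging the two outcomes gives a 1QFAC that recognizes the complement with cut-point $1-\lambda$. Apply Theorem 3 to both automata.

(b) ⇒ (c). Extend $\sigma$ to a loop $x=\sigma z$ at $s$. By (b) and the minimality of $\mathcal D$, we have $qx^\omega=q$ for all $q\in Q_s$. So $\sigma$ is injective on $Q_s$.

(c) ⇒ (d). Number the components $1,\dots,r$ so that no transition decreases the number. Use the basis $Q^r$ and the initial tuple $(q_0,\dots,q_0)$. We maintain the following invariant: if $\mu(u)$ lies in component $j$, then after $u$ entry $j$ is $q_0u$ and all later entries are $q_0$.

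Let $s$ lie in component $j$. Consider the tuples whose entry $j$ is some $q\in Q_s$ and whose later entries are $q_0$. If $\delta(s,\sigma)$ lies in component $j$, replace entry $j$ by $q\sigma$. If it lies in component $j'>j$, write $q\sigma$ into entry $j'$ and keep the other entries. The first map is injective by (c). The second is injective because it overwrites a known value. So each extends to a permutation $U_{s,\sigma}$ of $Q^r$, and the invariant is preserved. Let $P_s$ select the tuples whose entry $j$ is accepting in $\mathcal D$.

The implication (d) ⇒ (a) is clear. ∎

**Example 2.** The gap between $c$ and $c_b$ is unbounded, even for prefix-closed languages. For $m\geq1$, let $J_m\subseteq\{0,1\}^*$ consist of the strings with no prefix $0^j1$, $j<m$. The two-state semiautomaton recording whether a $1$ has occurred satisfies (6). Together with Lemma 1, this gives $c(J_m)=2$.

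For bounded error, suppose $\mu(0^j)=\mu(0^{j'})$ with $j<j'\le m$. Then $0^j1\notin J_m$ but $0^{j+(j'-j)\omega}1\in J_m$, contrary to Theorem 4(b). Hence $c_b(J_m)\ge m+1$.

### 4.5 Supervisory control with a prescribed classical part

Let $\Sigma$ be partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$, and let $\mathcal M$ be a plant. Following [3], a 1QFAC $\mathcal H$ defines the supervisor
$$\mathcal S_{\mathcal H}(w)(\sigma)=\begin{cases}L_{\mathcal M}(w\sigma),&\sigma\in\Sigma_{uc},\\ L_{\mathcal H}(w\sigma),&\sigma\in\Sigma_c.\end{cases}$$
The controlled system is given by $L_{\mathcal S_{\mathcal H}/\mathcal M}(\epsilon)=1$ and
$$L_{\mathcal S_{\mathcal H}/\mathcal M}(w\sigma)=\min\{L_{\mathcal S_{\mathcal H}/\mathcal M}(w),\ L_{\mathcal M}(w\sigma),\ \mathcal S_{\mathcal H}(w)(\sigma)\}.$$
We allow any 1QFAC $\mathcal H$ here. Its own cut-point language need not be prefix-closed.

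**Corollary 2.** Suppose that $L=L^\lambda_{\mathcal M}$ is regular. Let $K\subseteq L$ be nonempty, regular and prefix-closed, with $K\Sigma_{uc}\cap L\subseteq K$. Put
$$Y=K\cap\Sigma^*\Sigma_c,\qquad Z=(K\Sigma_c\cap L)\setminus K .$$
Some $\mathcal H$ with classical part $\mathcal A$ satisfies $L^\lambda_{\mathcal S_{\mathcal H}/\mathcal M}=K$ if and only if condition (c) of Theorem 2 holds for $Y$ and $Z$. The least number of classical states of such an $\mathcal H$ is computable from DFA for $K$ and $L$.

**Proof.** A string $w\sigma$ lies in the controlled cut-point language exactly when $w$ does, $w\sigma\in L$, and either $\sigma\in\Sigma_{uc}$ or $w\sigma\in L^\lambda_{\mathcal H}$. By induction on length, this language equals $K$ if and only if $Y\subseteq L^\lambda_{\mathcal H}$ and $Z\cap L^\lambda_{\mathcal H}=\emptyset$.

Necessity now follows from Theorem 2. For sufficiency, that theorem gives a separating automaton with cut-point $0$. Add a basis state that is fixed by all operators and is always accepting. Give it initial amplitude $\sqrt\lambda$, and scale the old initial vector by $\sqrt{1-\lambda}$. Each accepting probability $p$ becomes $\lambda+(1-\lambda)p$, which moves the cut-point to $\lambda$.

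A DFA for $K$ separates $Y$ from $Z$, so only finitely many semiautomata need to be tested. ∎

**Example 3.** A supervisor can need far fewer classical states than a model of the behaviour that it enforces. Let the plant accept every string over $\{\mathtt a,\mathtt d\}$ with probability $1$, and let both events be controllable. Let $\mathcal H$ have one classical state and one qubit, which $\mathtt a$ and $\mathtt d$ rotate by $\pi/(m+2)$ in opposite directions, so that
$$L_{\mathcal H}(w)=\sin^2\frac{\pi(h(w)+1)}{m+2}.$$
This is positive for $0\le h(w)\le m$, and zero for $h(w)\in\{-1,m+1\}$. So the controlled language at cut-point $0$ is $B_m$. By Example 1, a 1QFAC that itself recognizes $B_m$ needs $m+2$ classical states.

## 5 Complexity of Minimizing the Classical Part

In this section we show that a given classical part is easy to test, while a smallest one is hard to find.

**Proposition 1.** Given a DFA for $L$ and a semiautomaton $\mathcal A$, the conditions of Theorems 3 and 4 can be decided in polynomial time.

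**Proof.** Minimize the DFA, and compute the sets $Q_s$ in the product with $\mathcal A$. Condition (c) of Theorem 4 can then be checked directly.

We claim that (6) fails exactly when there are $s\in S$, $p\in Q_s$ and $q\in Q$ such that:

1. some string leads from $(s,p,q)$ to $(s,q,q)$ in $S\times Q\times Q$;
2. some string is accepted from $p$ and rejected from $q$.

If $u,x,v$ violate (6), take $s=\mu(u)$, $p=q_0u$ and $q=px^\omega$, with the strings $x^\omega$ and $v$. Conversely, a string $x$ as in item 1 is a loop at $s$ with $px^\omega=q$, so item 2 gives a violation. Both items are reachability questions in graphs of polynomial size. ∎

For a finite nonempty set $W$ of strings, let $\operatorname{scs}(W)$ be the least length of a *common supersequence*, that is, of a string $z$ with $w\sqsubseteq z$ for all $w\in W$. Let $\operatorname{red}(u)$ be obtained from $u$ by shortening each maximal run of equal letters to one letter. Define
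$$L_W=\{u:\operatorname{red}(u)\text{ is a prefix of a string in }W\}.$$
This prefix-closed language describes a system that follows one of the procedures in $W$ and may repeat each step. The tree of prefixes of $W$, with self-loops and a rejecting sink, gives a DFA for it when no string of $W$ has two equal adjacent letters.

**Lemma 5.** Suppose that $|\Sigma|\ge2$ and that no string of $W$ has two equal adjacent letters. Then
$$\operatorname{scs}(W)+1\le c(L_W)\le c_b(L_W)\le\operatorname{scs}(W)+2 .$$
Moreover, from any $k$-state semiautomaton satisfying (6) for $L_W$, a common supersequence of length less than $k$ can be computed in polynomial time.

**Proof.** For the upper bound, let $z_1\cdots z_m$ be a common supersequence. Use the states $0,1,\dots,m,\infty$, where $0$ is initial and $\infty$ is a sink. On reading $\sigma$ in a state $j\ne\infty$, stay if $j\ge1$ and $z_j=\sigma$. Otherwise move to the least $j'>j$ with $z_{j'}=\sigma$, or to $\infty$ if there is none. This automaton embeds $\operatorname{red}(u)$ greedily into $z_1\cdots z_m$.

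State $0$ has only the empty loop. If $\mu(u)=j$ with $1\le j\le m$, then $u$ ends in $z_j$ and every loop at $j$ is a power of $z_j$. Inserting such a loop after $u$ does not change $\operatorname{red}(uv)$. If $\mu(u)=\infty$, then $\operatorname{red}(u)$ is not a subsequence of $z_1\cdots z_m$, so no extension of $u$ lies in $L_W$. Thus condition (b) of Theorem 4 holds.

For the lower bound, let $\mathcal A$ have $k$ states and satisfy (6). By Theorem 3, it is the classical part of a 1QFAC recognizing $L_W$ with a cut-point. Give a component the *label* $\sigma$ if it has an internal transition and all its internal transitions read $\sigma$. Order the components topologically, and let $z$ list the labels that occur, in this order. The last component is closed under all letters and so has no label. Hence $|z|<k$.

Let $\sigma_1\cdots\sigma_\ell\in W$, and put $u_j=\sigma_1^k\cdots\sigma_j^k\in L_W$. Since there are only $k$ states, $\mu(u_j)$ lies on a cycle that reads only $\sigma_j$. Suppose that its component had an internal transition with another letter. Then some loop $x$ at $\mu(u_j)$ would contain two different letters. By Lemma 1(2), all strings $u_jx^r$ would lie in $L_W$. This is impossible, because their reductions have unbounded length.

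So the component of $\mu(u_j)$ has label $\sigma_j$. Since $\sigma_j\ne\sigma_{j+1}$, the component of $\mu(u_{j+1})$ comes strictly later. Therefore $\sigma_1\cdots\sigma_\ell\sqsubseteq z$. ∎

We use two known results. Deciding whether $\operatorname{scs}(W)\le m$ is NP-complete over two letters [16]. Over unrestricted alphabets, no polynomial-time algorithm finds a common supersequence within a constant factor of the shortest, unless P = NP [17]. Inputs without equal adjacent letters have also been studied (see [18]); we include the short reduction that we need.

**Theorem 5.** Given a DFA for $L$ and an integer $k$, deciding whether $c(L)\le k$ is NP-complete, and so is deciding whether $c_b(L)\le k$. Both statements hold for prefix-closed languages over four events. If the event set is part of the input and P ≠ NP, then in neither mode can a polynomial-time algorithm always produce a sufficient classical part whose size is within a constant factor of the least.

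**Proof.** For membership in NP, guess a semiautomaton with at most $\min\{k,n(L)\}$ states and apply Proposition 1.

For hardness, let $W$ be a finite nonempty set of nonempty strings. Form $W'$ by replacing each letter $\sigma$ with $\sigma\sigma'$, where $\sigma'$ is a new letter. No string of $W'$ has equal adjacent letters. Applying the same replacement to a supersequence gives $\operatorname{scs}(W')\le2\operatorname{scs}(W)$. Conversely, in a common supersequence of $W'$, the unprimed letters and the primed letters each spell a common supersequence of $W$. Thus $\operatorname{scs}(W')=2\operatorname{scs}(W)$.

By Lemma 5, both $c(L_{W'})$ and $c_b(L_{W'})$ belong to $\{2\operatorname{scs}(W)+1,\ 2\operatorname{scs}(W)+2\}$. So each is at most $2m+2$ exactly when $\operatorname{scs}(W)\le m$. If $W$ is binary, then $L_{W'}$ has four events.

Finally, a sufficient classical part for $L_{W'}$ within a factor $C$ of the least has at most $4C\operatorname{scs}(W)$ states. In either mode it satisfies (6). Lemma 5, followed by deletion of the primed letters, then gives a common supersequence of $W$ within a factor $4C$ of the shortest. By [17], this cannot be done in polynomial time unless P = NP. ∎

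## 6 Concluding Remarks

We have studied how much classical memory a QDES needs when its quantum register may have any finite dimension. The results are these: (1) for recurrent prefix-closed languages, a 1QFAC with a strict cut-point saves no classical state; (2) for regular languages, the sufficient classical parts are characterized by pumping their loops, in one direction for cut-points and in both directions for bounded error; (3) for regular plant and specification languages, the least classical part of a 1QFAC supervisor is computable; (4) for a language given by a DFA, testing a classical part takes polynomial time, while minimizing it is NP-hard.

Theorem 1 and Example 3 suggest that, for systems that run in cycles, the savings from 1QFAC should be sought in the supervisor and not in the model of the plant.

Two problems remain. Our cut-point construction gives no explicit bound on the quantum dimension, and we do not know whether a dimension polynomial in $n(L)$ and $|S|$ always suffices. Our lower bounds also rely on unitary evolution, so the memory needed for recurrent DES by automata with intermediate measurements is a separate question.
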